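# On the Number of Closed-Form Terms Needed to Approximate the Gaussian Mixture Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a Gaussian mixture model (GMM) has no known closed form, but integrals of products of powers of its components do. Dahlke and Pacheco (2023) built convergent series from these integrals and left open their rate and their scaling with the number of components $M$. This paper determines how many such integrals the entropy requires. For any fixed accuracy the answer is $\exp(\Theta(\sqrt M))$. The upper bound is an explicit formula that serves all weights, means, covariances and dimensions at once. It yields a deterministic algorithm for unrestricted GMMs that is polynomial in the dimension and subexponential in $M$. For error $e^{-n}$ with $n\le M$, the optimal exponent is $\sqrt{Mn}$ up to a factor of order $\log\log n$. With polynomially many terms, no linear formula asymptotically improves on the trivial error $\frac12\log M$. For general components the lower bounds extend to adaptive, nonlinear estimators. Under the Exponential Time Hypothesis, our running time at error $e^{-M}$ is nearly optimal among all algorithms.

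## 1 Introduction

Objectives in variational inference, experimental design and active learning often contain the entropy of a Gaussian mixture. Sampling estimates this entropy, but the estimate is random and its guarantee holds only with some probability. There is therefore a long line of work on deterministic approximations that are computed directly from the mixture parameters [8, 12, 4, 10, 14].

Dahlke and Pacheco [4] obtained approximations that converge for every GMM. They expand the logarithm in powers of the density $p$ and integrate each power in closed form. Their results do not say how many terms a given accuracy needs, and they identify the growth of the cost with the order and the number of components as a main limitation. We ask the general question: how many closed-form Gaussian integrals does the best formula need?

We show that $\exp(\Theta(\sqrt M))$ integrals are necessary and sufficient for any fixed accuracy (Theorem 4.4). The formula attaining this bound (Theorem 4.1) makes no assumption on separation, conditioning or dimension. To our knowledge it gives the first deterministic algorithm for unrestricted GMMs whose time is polynomial in the dimension and subexponential in $M$ (Corollary 4.2). The matching lower bound (Theorem 4.3) already holds for scalar mixtures with equal weights and unit variances. We also determine what smaller formulas can do: with $\exp(M^\gamma)$ terms and $0<\gamma<\frac12$, the best worst-case error is $(\frac12-\gamma+o(1))\log M$.

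Two further results complete the picture. When components overlap heavily, the $M$ in the exponent can be replaced by an effective number of distinguishable components (Theorem 4.5). At high precision, no algorithm of any kind is substantially faster than ours unless the Exponential Time Hypothesis fails (Theorem 4.6).

## 2 Preliminaries

This section fixes notation, defines the formulas we study, and lists the outside results we use. Logarithms are natural and $M\ge2$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 2.1 Gaussian Mixture Entropy

Let $p=\sum_{j=1}^M f_j$ on $\mathbb R^d$, where $f_j=w_jq_j$ and $q_j(x)=\mathcal N(x\mid\mu_j,\Sigma_j)$. For $y\in[0,\infty)^M$ write
$$S=\sum_j y_j,\qquad \Phi(y)=S\log S-\sum_j y_j\log y_j .$$
With $f=(f_1,\dots,f_M)$, the entropy $H(p)=-\int p\log p$ splits as
$$H(p)=H_0-D,\qquad H_0=\sum_j w_j\big(H(q_j)-\log w_j\big),\qquad D=\int\Phi(f(x))\,dx. \tag{1}$$
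The term $H_0$ has a closed form. The term $D$ is the conditional entropy of the component label given the sample, so $0\le D\le\log M$. The trivial estimate $H_0-\frac12\log M$ therefore has error at most $\frac12\log M$.

### 2.2 Closed-Form Formulas

Call a nonzero $s\in\mathbb C^M$ *admissible* if every nonzero coordinate has positive real part. Let $y^s=\prod_{j:s_j\ne0}y_j^{s_j}$, and define the *overlap integral* $Z(s)=\int f(x)^s\,dx$. Completing the square gives
$$Z(s)=(2\pi)^{d/2}|A|^{-1/2}\exp\big(\tfrac12v^TA^{-1}v\big)\,f(0)^s,\qquad A=\sum_js_j\Sigma_j^{-1},\quad v=\sum_js_j\Sigma_j^{-1}\mu_j. \tag{2}$$
Here $|A|^{1/2}$ is the product of the principal square roots of the pivots of $A$ in Gaussian elimination.

An *$R$-term formula* is an approximation
$$\hat H=c_0+\operatorname{Re}\sum_{r=1}^Rc_rZ(s_r) \tag{3}$$
whose coefficients and admissible exponents may depend on the dimension, weights and covariances, but not on the means. The Taylor and Legendre approximations of [4], with their parameter $a=\sum_jw_j|2\pi\Sigma_j|^{-1/2}$, have this form. Let $R(M,\varepsilon)$ be the least $R$ for which some formula has error at most $\varepsilon$ on all $M$-component GMMs in all dimensions.

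### 2.3 Polynomials and Expanders

We write $T_l$ for the Chebyshev polynomial of degree $l$. We use three known facts.

**(F1)** *Markov's and Bernstein's inequalities.* Let a polynomial of degree $k$ be bounded by $1$ on an interval of length $L$. Then its derivative is bounded by $2k^2/L$ there. If the interval is $[0,1]$, the polynomial is bounded by $6^k$ on the complex unit circle.

**(F2)** *Approximate degree of OR* [19, 3, 24]. If a real polynomial $P$ satisfies $P(0)=1$ and $|P(N)|\le\delta\le\frac13$ for $N=1,\dots,m$, then $\deg P\ge c\min\{m,\sqrt{m\log(1/\delta)}\}$.

**(F3)** *Margulis–Gabber–Galil expanders* [7, Sec. 8]. For every perfect square $V$ there is an explicit $8$-regular multigraph on $V$ vertices whose transition matrix is within $5\sqrt2/8$ of $J=\frac1V\mathbf 1\mathbf 1^T$ in operator norm. Its twelfth power $W$ thus satisfies $\|W-J\|\le\frac14$.

## 3 Convergence of Sparse Approximations

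We approximate the function $\Phi$ rather than the logarithm of the density. The aim is a short sum of monomials $y^s$ whose error is at most $\varepsilon S$ everywhere, because such an error integrates to $\varepsilon$ for every mixture. Proofs appear in the Appendix.

### 3.1 Dimension Dependence of the Taylor Series

For $a\ge\max p$, the order-$N$ Taylor approximation of [4] satisfies
$$\hat H^T_{N,a}=-\log a+\sum_{m=1}^N\frac1m\,\mathbb E_p\big[(1-p/a)^m\big]\le-\log a+1+\log N .$$
If all components coincide, then $H(p)=-\log\max p+d/2$, so the error is at least $d/2-1-\log N$. Constant accuracy thus needs an order exponential in $d$. The cause is that typical values of $p$ are exponentially smaller than its maximum. We avoid this by using exponents whose coordinates sum to one, so that every term scales as $\Phi$ does.

### 3.2 Counting Representation

For $0\le\eta\le\frac12$ let $b_\eta(x)=e^{-\eta x}(1-e^{-x})$, so that $0\le b_\eta(x)\le\min(1,x)$. Given $y$ and $t>0$, let $N_t$ be a sum of independent Bernoulli variables with means $b_\eta(ty_1),\dots,b_\eta(ty_M)$. For a function $g$ on $\{0,\dots,M\}$ with $g(0)=g(1)=0$, define
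$$L_\eta g(y)=\int_0^\infty\mathbb E[g(N_t)]\,\frac{dt}{t^2}. \tag{4}$$

**Lemma 3.1** (Counting Representation). *Let $g_*(N)=\max(N-1,0)$. Then*
$$L_0g_*=\Phi,\qquad |L_\eta g_*-\Phi|\le2\sqrt\eta\,S,\qquad |L_\eta g|\le2S\max|g| .$$

The problem in $M$ variables has become one about a function of a single integer. That function is linear except at $N=0$, which allows a degree of order $\sqrt M$.

**Lemma 3.2** (Low-Degree Approximation). *For every integer $n\ge1$ there is an explicit polynomial $g$ of degree at most $\min(M,5\sqrt{Mn})$ with $g(0)=g(1)=0$ and $|g-g_*|\le e^{-n}$ on $\{0,\dots,M\}$.*

### 3.3 Expansion in Few Monomials

To reach closed forms we replace $b_\eta$ by a sum of complex powers.

**Lemma 3.3** (Complex Power Approximation). *For $\sigma,\eta,\delta\in(0,\frac12]$ there is an explicit sum $\tilde b(x)=\sum_{|\nu|\le F}a_\nu x^{\sigma+\mathrm i\nu h}$, with $h\in\mathbb Q$ and $a_\nu\in\mathbb Q(\mathrm i)$, such that*
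$$|\tilde b(x)-b_\eta(x)|\le\delta\max(x^{\sigma/2},x^{3\sigma/2})\quad\text{for all }x>0 .$$
*Moreover $F\le C\big(\sigma^{-1}\log\frac1\delta+\log\frac1\eta\big)\log\frac1\delta$ and $\sum_\nu|a_\nu|\le B_\eta:=C\log(2+\log\frac1\eta)$.*

A product of $k$ sums over the components has $M^k$ terms when expanded. The next lemma removes $M$ from the base of this exponential.

**Lemma 3.4** (Sparse Products). *Let $A_a=\sum_{v=1}^Vc_{av}\chi_{av}$ with $\sum_v|c_{av}|\le B_a$, for $a=1,\dots,\ell$, and let $0<\delta\le\frac12$. There is an explicit linear combination of at most $V(2^\ell/\delta)^C$ products $\prod_a\chi_{av_a}$ that differs from $\prod_aA_a$ by at most*
$$\delta\prod_a\Big(B_a\max_v|\chi_{av}|\Big)$$
*for all complex values of the $\chi_{av}$. Its coefficients have modulus at most $\prod_a6B_a$.*

This lemma also applies to the moments used in [4]. With $a$ as in Sec. 2.2, it computes $\mathbb E_p[p^N]$ to within $\delta a^N$ from $M^2(2^N/\delta)^C$ Gaussian integrals.

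Combining the four lemmas gives our approximation of $\Phi$. Write
$$\Psi(M,n)=\sqrt{Mn}\,\log\log(n+20).$$

**Theorem 3.5** (Sparse Approximation of $\Phi$). *In each case below there is an explicit $G(y)=\sum_{r=1}^Rc_ry^{s_r}$ satisfying the stated bound on $[0,\infty)^M$. Each $s_r$ is admissible and its coordinates sum to one.*

*(a) For integers $1\le n\le M$, we have $|\Phi-G|\le e^{-n}S$ with $R+\sum_r|c_r|\le e^{C\Psi(M,n)}$, and each $s_r$ has at most $C\sqrt{Mn}$ nonzero coordinates. For $n>M$ the same error is attained with $R\le n^{CM}$.*

*(b) For integers $2\le l\le\sqrt M$, we have $|\Phi-G|\le\big(\log(\sqrt M/l)+C\big)S$ with $R\le M^Ce^{Cl}$.*

## 4 GMM Entropy Approximations

We now integrate the approximations of Sec. 3 and show that their size cannot be substantially reduced.

### 4.1 A Universal Formula

Substituting $G$ for $\Phi$ in Eqn. (1) gives
$$\hat H=H_0-\operatorname{Re}\sum_{r=1}^Rc_rZ(s_r). \tag{5}$$

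**Theorem 4.1** (Universal Entropy Formula). *On every $M$-component GMM in every dimension, Eqn. (5) has error at most $e^{-n}$ in case (a) of Theorem 3.5, and at most $\log(\sqrt M/l)+C$ in case (b). The same bounds hold for any component densities with finite entropy.*

The coefficients and exponents depend only on $M$ and the target accuracy. Each term has the closed form of Eqn. (2), so the formula is also an algorithm.

**Corollary 4.2** (Deterministic Algorithm). *Given a GMM with rational parameters of total bit length $L$ and an integer $1\le n\le M$, its entropy can be computed deterministically to within $e^{-n}$ in time $e^{O(\Psi(M,n))}L^{O(1)}$.*

The Jensen–Shannon divergence of two GMMs, and the mutual information between two blocks of coordinates of a GMM, are combinations of three such entropies. The same bound applies to them.

### 4.2 Lower Bounds

Our lower bounds cover two settings. The first is Eqn. (3) on a very simple class of GMMs. The second allows any use of the overlap integrals, for the wider class of components to which Theorem 4.1 applies.

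**Theorem 4.3** (Lower Bound on the Number of Terms). *Let $M$ exceed an absolute constant, and suppose that one of the following has error at most $\varepsilon$.*

*(a) An $R$-term formula, on all scalar GMMs with $M$ equal weights and unit variances.*

*(b) A deterministic estimator that is given $H_0$, adaptively requests $R$ exact overlap integrals and returns any function of them, on all equal-weight mixtures of $M$ uniform densities on finite unions of intervals.*

*Then*
$$\log R\ge c\min\big\{M,\sqrt{M\log(3/\varepsilon)}\big\}\quad\text{if }\varepsilon\le1, \tag{6}$$
$$\varepsilon\ge\tfrac12\log M-\log\log R-2\log\log M-C\quad\text{if }R\ge M. \tag{7}$$

Together with Theorem 4.1, this gives our main result.

**Theorem 4.4** (Optimal Number of Terms). *For $M$ larger than an absolute constant and all integers $1\le n\le M$,*
$$c\sqrt{Mn}\ \le\ \log R(M,e^{-n})\ \le\ C\sqrt{Mn}\,\log\log(n+20).$$
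*In particular, $R(M,\varepsilon)=\exp(\Theta(\sqrt M))$ for each fixed $\varepsilon\in(0,1]$. For each fixed $\gamma\in(0,\frac12)$, the best worst-case error of a formula with at most $\exp(M^\gamma)$ terms is $(\frac12-\gamma+o(1))\log M$.*

By Eqn. (7), a formula with polynomially or even quasi-polynomially many terms has worst-case error at least $(\frac12-o(1))\log M$. To leading order this is the error of the trivial estimate.

### 4.3 Overlapping Components

The hard examples above have many well-separated clusters. Mixtures without this feature are cheaper. Define the effective number of components
$$\kappa=\sum_jw_j\int\frac{q_j^2}{p}\ \in[1,M].$$
It equals $1$ when all components coincide and tends to $M$ as they separate.

**Theorem 4.5** (Effective Number of Components). *For integers $K\ge2$ and $1\le n\le K$, there is an explicit formula with at most $M^Ce^{C\Psi(K,n)}$ terms whose error on every $M$-component GMM is at most $(\kappa-1)/K+2e^{-n}$.*

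At fixed accuracy, polynomially many terms therefore suffice whenever $\kappa=O(\log^2M)$, whatever the covariances.

### 4.4 Hardness at High Precision

Theorem 4.3 concerns methods built on overlap integrals. At error $e^{-M}$, where Corollary 4.2 takes time $\exp(O(M\log\log M))L^{O(1)}$, a nearly matching bound holds for all algorithms. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [9].

**Theorem 4.6** (Hardness of GMM Entropy). *Assume ETH and fix $\gamma\in(0,1)$. No deterministic algorithm computes the entropy of $M$-component GMMs to within $e^{-M}$ in time $\exp(M^{1-\gamma})L^{O(1)}$, even for diagonal covariances.*

## 5 Related Work

The closest work is that of Dahlke and Pacheco [4] and of Joudeh and Škorić [10], who integrate polynomials in $p$. Huber et al. [8] expand $\log p$ around the component means. None of these gives a convergence rate that is uniform in the dimension. Kolchinsky and Tracey [12] and Lee [14] use nonlinear functions of pairwise overlaps, and Furuya et al. [6] bound the error of $H_0$ for separated components. These estimates are cheap but have no parameter that drives the error to zero. Refinable bounds exist for special families [17, 18], and tensor-product quadrature [22] has a cost exponential in $d$. For the related problem of total variation between mixtures of product distributions, Fu [5] gives a deterministic relative approximation whose exponent is linear in the number of components.

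Several of our tools come from complexity theory. The threshold $\sqrt M$ is that of approximate inclusion–exclusion, due to Linial and Nisan [15] and refined by Kahn et al. [11]. The polynomial in Lemma 3.2 follows the Chebyshev product construction of Sherstov [21]. Lemma 3.4 combines expander walks [1] with the telescoping used in sparse grids [23] and in weighted pseudorandom generators [2]. The passage from few terms to low degree by a random restriction is in the spirit of Krause and Pudlák [13]. Lemma 3.1 rests on Frullani's integral, which Merhav and Sason [16] have applied in information theory. The subsampling in Theorem 4.5 is that of the InfoNCE bound [20].

Our contribution is the reduction between mixture entropy and approximate inclusion–exclusion, in both directions, with control of the number of closed-form terms.

## 6 Limitations

The results are theoretical and we report no experiments. The constants are large, mainly because of the expander, and the coefficients require extended precision. If randomness is acceptable, $O(\varepsilon^{-2}\log^2M)$ Monte Carlo samples estimate $D$ to within $\varepsilon$.

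For Gaussian components, our unconditional lower bound covers only the linear formulas of Eqn. (3). Its hard instances are clustered mixtures, on which the nonlinear estimators of [12] are exact in the limit. The lower bound for nonlinear estimators uses non-Gaussian components. We therefore do not rule out a deterministic polynomial-time algorithm for unrestricted GMMs at fixed accuracy.

## 7 Discussion

Approximating entropy by closed-form integrals has a definite price. The dimension and the conditioning of the components can be removed from the number of terms entirely, while the number of components costs $\exp(\Theta(\sqrt M))$. Theorem 4.3 also shows where a faster method based on these integrals would have to look. It must go beyond fixed linear combinations, and it must use a property of Gaussians that general densities lack.

Two questions remain. One is whether the factor $\log\log(n+20)$ in Theorem 4.4 is necessary. The other is whether Gaussian structure permits a deterministic time of $\exp(o(\sqrt M))$ for unrestricted covariances.

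## A Appendix

### A.1 Section 3 Proofs

We assume that all $y_j>0$. The bounds in Theorem 3.5 extend to the boundary by continuity.

**Lemma 3.1** (Counting Representation).

*Proof.* We have $\Pr(N_t\ge2)\le\min(1,t^2S^2)$, whose integral against $dt/t^2$ is $2S$. This proves the third claim.

For $\eta=0$,
$$\mathbb E[g_*(N_t)]=\sum_j(1-e^{-ty_j})-1+e^{-tS}.$$
This is bounded, and is $O(t^2)$ near zero. Integration by parts and Frullani's integral give
$$L_0g_*=\sum_jy_j\int_0^\infty\frac{e^{-ty_j}-e^{-tS}}t\,dt=\sum_jy_j\log\frac S{y_j}=\Phi(y).$$

Finally, $g_*$ is $1$-Lipschitz and $0\le b_0(x)-b_\eta(x)\le\min(1,\eta x)\min(1,x)$. Coupling the Bernoulli variables gives
$$|L_\eta g_*-L_0g_*|\le S\int_0^\infty\min(1,\eta x)\min(1,x)\frac{dx}{x^2}=\eta\Big(2+\log\frac1\eta\Big)S\le2\sqrt\eta\,S.\qquad\square$$

**Lemma 3.2** (Low-Degree Approximation).

*Proof.* If $5\sqrt{Mn}\ge M$, interpolate $g_*$ exactly. Otherwise $n<M$. Set $l=\lceil\sqrt{Mn}\rceil$, $l_r=\lceil\sqrt{M/r}\rceil$ and $\alpha_r=(1-\cos\frac\pi{2l_r})/r$, and define
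$$P(N)=\frac{T_l\big(\frac{M+n-2N}{M-n}\big)}{T_l\big(\frac{M+n}{M-n}\big)}\prod_{r=1}^nT_{l_r}(1-\alpha_rN).$$
Then $P(0)=1$. The $r$th factor of the product vanishes at $N=r$. It is bounded by $1$ on $[0,M]$ because $\alpha_rM\le\pi^2/8<2$. On $[n,M]$ the numerator of the first factor is bounded by $1$, while
$$T_l\Big(\frac{M+n}{M-n}\Big)\ge\frac12\Big(\frac{1+\sqrt{n/M}}{1-\sqrt{n/M}}\Big)^l\ge\frac12e^{2n}\ge e^n .$$
Hence $P(1)=0$ and $|P|\le e^{-n}$ on $\{1,\dots,M\}$. The degree is at most $(\sqrt{Mn}+1)+(2\sqrt{Mn}+n)\le5\sqrt{Mn}$. Take $g(N)=N-1+P(N)$. $\square$

**Lemma 3.3** (Complex Power Approximation).

*Proof.* Since $b_\eta(x)=x\int_\eta^{1+\eta}e^{-zx}dz$, for $0<\operatorname{Re}s<1$ we have
$$\hat b(s):=\int_0^\infty b_\eta(x)x^{-s-1}dx=\Gamma(1-s)\int_\eta^{1+\eta}z^{s-1}dz=\Gamma(1-s)\frac{(1+\eta)^s-\eta^s}s. \tag{8}$$
Let $A=\log(1+1/\eta)>1$. The last two expressions and Stirling's formula give
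$$|\hat b(\sigma+\mathrm i\xi)|\le Ce^{-|\xi|}\min(A,1/|\xi|). \tag{9}$$

Put $1/h=\lceil A+\sigma^{-1}\log(8/\delta)\rceil$, $\Lambda=2\pi/h$ and $a_\nu=\hat b(\sigma+\mathrm i\nu h)/\Lambda$. The function $u\mapsto e^{-\sigma u}b_\eta(e^u)$ and its Fourier transform $\hat b(\sigma+\mathrm i\xi)$ both decay exponentially. Poisson summation therefore gives
$$\sum_{\nu\in\mathbb Z}e^{-\sigma\Lambda\nu}b_\eta(xe^{\Lambda\nu})=\sum_{\nu\in\mathbb Z}a_\nu x^{\sigma+\mathrm i\nu h}.$$

Write $\omega(x)=\max(x^{\sigma/2},x^{3\sigma/2})\ge x^\sigma$. On the left, use $b_\eta(z)\le z^{\sigma/2}$ for $\nu>0$ and $b_\eta(z)\le z^{3\sigma/2}$ for $\nu<0$. The terms with $\nu\ne0$ then total at most
$$\omega(x)\sum_{\nu\ne0}e^{-\sigma\Lambda|\nu|/2}\le\delta\,\omega(x)/3 .$$
On the right, Eqn. (9) gives $\sum_{|\nu|>F}|a_\nu|\le Ce^{-Fh}$ when $Fh\ge1$. This is at most $\delta/3$ for some $F\le Ch^{-1}\log(1/\delta)$. Round the remaining $a_\nu$ to $\mathbb Q(\mathrm i)$, changing them by at most $\delta/3$ in total. This proves the error bound. Finally, Eqn. (9) and $hA\le1$ give
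$$\sum_\nu|a_\nu|\le C+C\int_0^\infty e^{-\xi}\min(A,1/\xi)\,d\xi\le C(1+\log A).\qquad\square$$

**Lemma 3.4** (Sparse Products).

*Proof.* Split the $v$th term of $A_a$ into $\lceil V|c_{av}|/B_a\rceil$ equal parts. There are at most $2V$ parts, each with a coefficient of modulus at most $B_a/V$. Pad with zero terms to a common perfect square $V'\in[2V,6V]$. Let $Y_a$ be the diagonal matrix whose entries are $V'$ times these parts. With $u=\mathbf 1/\sqrt{V'}$ and $J=uu^T$,
$$\prod_aA_a=u^TY_1JY_2J\cdots JY_\ell\,u,\qquad\|Y_a\|\le6B_a\max_v|\chi_{av}| .$$

Take $W$ from (F3) on $V'$ vertices. Let $\Delta_0=I$ and $\Delta_m=W^m-W^{m-1}$. Since $\|W^m-J\|\le4^{-m}$, we have $J=\sum_{m\ge0}\Delta_m$ and $\|\Delta_m\|\le5\cdot4^{-m}$. Substitute this series for each $J$, and keep the terms with $|m|=m_1+\dots+m_{\ell-1}\le Q$. The omitted terms total at most
$$5^\ell\prod_a\|Y_a\|\sum_{|m|>Q}4^{-|m|}\le10^\ell\,2^{-Q}\prod_a\|Y_a\| .$$
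Thus $Q=\lceil\log_2(60^\ell/\delta)\rceil$ gives the required error.

At most $2^{Q+\ell}$ multi-indices are kept, and each row of $\Delta_m$ has at most $2\cdot8^{12m}$ nonzero entries. Expanding the matrix products therefore lists at most $V'2^{Q+2\ell}8^{12Q}\le V(2^\ell/\delta)^C$ terms. The entries of $\Delta_m$ lie in $[-1,1]$, which gives the coefficient bound. $\square$

The next lemma assembles these tools. We may assume $B_\eta\ge2$.

**Lemma A.1.1** (Expansion of $L_\eta g$). *Let $g$ be a polynomial of degree at most $k$, where $2\le k\le M$, with $g(0)=g(1)=0$ and $|g|\le2M$ on $\{0,\dots,M\}$. Let $0<\eta\le\frac12$, $B=B_\eta$ and $n\ge1$. Then $L_\eta g$ is within $e^{-n}S$ of an explicit sum of*
$$R\le\log(e/\eta)\,(Me^nB^k)^C$$
*terms $c_ry^{s_r}$ with $|c_r|\le12k(144B)^k$. Each $s_r$ is admissible, has at most $k$ nonzero coordinates, and has coordinate sum one. The same error is also attained with $R\le(Mn\log(e/\eta))^{CM}$ such exponents.*

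*Proof.* Write $b=b_\eta$.

*Step 1: symmetric polynomials.* Expand $g(N)=\sum_{m=2}^k\gamma_m\binom Nm$. The polynomial $\sum_m\gamma_m\binom Mmz^m$ is the mean of $g$ under the binomial law with parameters $M$ and $z$. It is therefore bounded by $2M$ on $[0,1]$. By (F1) and Cauchy's estimate,
$$|\gamma_m|\tbinom Mm\le2M\,6^k. \tag{10}$$
We have $\mathbb E\binom{N_t}m=e_m(b(ty_1),\dots,b(ty_M))$, where $e_m$ is the elementary symmetric polynomial. Use the identity $m\,e_m(z)=\sum_iz_i\,e_{m-1}(z_j:j\ne i)$, and rescale $t$ by $y_i$ in the $i$th term. With $x_j=ty_j/y_i$, this gives
$$L_\eta g=\sum_{m=2}^k\frac{\gamma_m}m\sum_{i=1}^My_i\int_0^\infty b(t)\,e_{m-1}\big(b(x_j):j\ne i\big)\frac{dt}{t^2}. \tag{11}$$

*Step 2: power sums.* Fix $i$ and $r=m-1$. Newton's identities give
$$e_r\big(b(x_j):j\ne i\big)=\sum_\lambda\frac{(-1)^{r-\ell}}{z_\lambda}\prod_{a=1}^\ell\Big(\sum_{j\ne i}b(x_j)^{\lambda_a}\Big). \tag{12}$$
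The sum runs over the at most $2^r$ partitions $\lambda=(\lambda_1,\dots,\lambda_\ell)$ of $r$, and $r!/z_\lambda$ is the number of permutations of cycle type $\lambda$. Counting permutations by their number of cycles gives
$$\sum_\lambda\frac{(M-1)^\ell}{z_\lambda}=\binom{M+r-2}r\le4^r\binom{M-1}r .$$
For the inequality, the ratio of the two binomial coefficients is $\prod_{j=0}^{r-1}\frac{M-1+j}{M-1-j}\le\prod_{j=0}^{r-1}\frac{r+j}{r-j}\le4^r$. Since $\frac1m\binom{M-1}{m-1}=\frac1M\binom Mm$, Eqn. (10) yields
$$\frac{|\gamma_m|}m\sum_\lambda\frac{(M-1)^\ell}{z_\lambda}\le2\cdot24^k. \tag{13}$$

*Step 3: sparsification.* Take $\tilde b$ from Lemma 3.3 with $\sigma=1/(2k)$ and
$$\delta=\frac{e^{-n}}{24Mk^3(24B)^k}.$$
Let $X=tS/y_i$ and $\omega=\max(X^{\sigma/2},X^{3\sigma/2})$. Since $x_j\le X$, both $b(x_j)$ and $\tilde b(x_j)$ have modulus at most $B\omega$, and they differ by at most $\delta\omega$. Replacing $b$ by $\tilde b$ in one product of Eqn. (12) therefore changes it by at most $r\delta(M-1)^\ell(B\omega)^r$.

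The $a$th factor is now a combination of at most $V=M(2kF+1)$ monomials $x_j^{\lambda_a\sigma+\mathrm i\nu h}$. Each has modulus at most $\omega^{\lambda_a}$, and the coefficients have total modulus at most $(M-1)B^{\lambda_a}$. Apply Lemma 3.4 with the same $\delta$. The two changes together are at most $k\delta(M-1)^\ell B^k\omega^r$.

*Step 4: the error.* We have $\omega^r\le X^{\theta_1}+X^{\theta_2}$ with $\theta_1,\theta_2\in[\frac1{4k},\frac34]$. For $\theta$ in this range,
$$y_i\int_0^\infty\min(1,t)\,X^\theta\frac{dt}{t^2}=y_i^{1-\theta}S^\theta\Big(\frac1\theta+\frac1{1-\theta}\Big)\le6kS .$$
Summing over $m$ and $i$ and using Eqn. (13), the total error in Eqn. (11) is at most
$$kM\cdot2\cdot24^k\cdot k\delta B^k\cdot12kS=e^{-n}S .$$

*Step 5: the terms.* Each remaining monomial is $\prod_{j\ne i}x_j^{s_j}$, where $\tau=\sum_{j\ne i}s_j$ has real part $r\sigma\in[\frac1{2k},\frac12)$. By Eqn. (8),
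$$y_i\int_0^\infty b(t)\prod_{j\ne i}x_j^{s_j}\,\frac{dt}{t^2}=\hat b(1-\tau)\,y_i^{1-\tau}\prod_{j\ne i}y_j^{s_j}.$$
This exponent has the stated properties, and $|\hat b(1-\tau)|\le6k$ as in Step 4. The coefficient bound follows from Eqn. (13) and Lemma 3.4. There are at most $kM2^kV(2^k/\delta)^C$ terms, which gives the first bound on $R$.

For the second bound, omit Lemma 3.4 and expand $e_{m-1}(\tilde b(x_j):j\ne i)$ directly. This gives at most $M(2F+2)^{M-1}$ terms in all, and $F$ is polynomially bounded in $M$, $n$ and $\log(e/\eta)$. $\square$

**Theorem 3.5** (Sparse Approximation of $\Phi$).

*Proof.* (a) Take $\eta=e^{-2n}/36$, and apply Lemmas 3.2 and A.1.1 with $n+2$ in place of $n$. By Lemma 3.1, the total error is at most
$$\big(2\sqrt\eta+2e^{-n-2}+e^{-n-2}\big)S\le e^{-n}S .$$
Here $k\le C\sqrt{Mn}$ and $\log B\le C\log\log(n+20)$. For $n\le M$ we also have $\log M+n\le C\sqrt{Mn}$, so the first bound of Lemma A.1.1 gives the claim. For $n>M$, use the second bound.

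(b) Let $K=M/l^2\ge1$ and define
$$P(N)=\frac{1-T_l(1-N/M)}{1-T_l(1-1/M)},\qquad g(N)=N-P(N).$$
On $[0,M]$ the numerator lies between $0$ and $\min(N/K,2)$, by (F1). The denominator is $1-\cos l\phi$, where $\cos\phi=1-1/M$. Since $\sqrt{2/M}\le\phi\le\pi/\sqrt{2M}$, we have $\sqrt{2/K}\le l\phi\le\pi$. The denominator is therefore at least $\frac1K-\frac1{6K^2}$, and
$$0\le P(N)\le(1+1/K)\min(N,2K).$$
In particular $|g|\le2M$. Also $g(0)=g(1)=0$, and $g_*-g=(P-1)\mathbf 1_{N\ge2}$.

Take $\eta=\frac12$. Since $P\ge0$, the proof of Lemma 3.1 gives $L_\eta(g_*-g)\ge-2S$. Since $\mathbb E[N_t]\le tS$ and $\mathbb E[N_t\mathbf 1_{N_t\ge2}]\le\mathbb E[N_t(N_t-1)]\le t^2S^2$,
$$L_\eta(g_*-g)\le\Big(1+\frac1K\Big)\int_0^\infty\min(t^2S^2,tS,2K)\frac{dt}{t^2}=\Big(1+\frac1K\Big)(2+\log2K)S\le(\log K+C)S .$$
By Lemma 3.1, $L_\eta g+\frac12S\log K$ is thus within $(\frac12\log K+C)S$ of $\Phi$. Now apply Lemma A.1.1 with $k=l$ and $n=1$. Here $B$ is a constant, and $S$ is a sum of $M$ monomials. $\square$

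### A.2 Section 4 Proofs

**Theorem 4.1** (Universal Entropy Formula).

*Proof.* Each $\operatorname{Re}s_r$ is a probability vector, so $|f(x)^{s_r}|\le p(x)$ and $|Z(s_r)|\le1$. Put $y=f(x)$ in Theorem 3.5 and integrate, using $\int p=1$. $\square$

**Corollary 4.2** (Deterministic Algorithm).

*Proof.* The constructions of A.1 list the terms in time $e^{O(\Psi(M,n))}$. The exponents lie in $\mathbb Q(\mathrm i)$, so $A$, $v$, $A^{-1}v$ and the pivots in Eqn. (2) are computed exactly in polynomial time. Hence $\log Z(s_r)$, and then $Z(s_r)$, can be computed to any absolute precision in time polynomial in $L$ and the number of digits. The coefficients involve only elementary functions and $\Gamma$. Since $|Z(s_r)|\le1$ and $R+\sum_r|c_r|\le e^{C\Psi(M,n)}$, polynomially many digits suffice. $\square$

For the lower bounds, let $E_k(m)$ be the least uniform error with which a real polynomial of degree at most $k$ approximates $\log N$ on $\{1,\dots,m\}$. A constant polynomial shows that $E_k(m)\le\frac12\log m$.

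**Lemma A.2.1** (From Terms to Degree). *Let $R\ge1$, let $1\le m\le M/8$ be an integer, and put $\alpha=m/M$ and $k=\lceil\alpha^{-1}\log(R/\alpha)\rceil$. In both settings of Theorem 4.3,*
$$\varepsilon\ge(1-4\alpha)E_k(m).$$

*Proof.* Given $R$ exponents, call a set $U\subseteq\{1,\dots,M\}$ of size $M-m$ *good* if it contains none of their supports of size greater than $k$. A uniformly random $U$ is good with probability at least $1-R(1-\alpha)^k\ge1-\alpha$.

*Setting (a).* The weights and variances are fixed, so the coefficients and exponents are fixed too. Choose a good $U$. For $1\le N\le m$, choose $\lfloor(M-m)/N\rfloor$ disjoint $N$-subsets of $U$ uniformly at random as clusters. Make every other component a cluster of its own. Give the members of each cluster a common mean, and let the distances between clusters tend to infinity.

In the limit, the sample identifies its cluster and carries no further information about the label. Hence
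$$D\to\theta_N\log N,\qquad\theta_N=\frac NM\Big\lfloor\frac{M-m}N\Big\rfloor\in[1-2\alpha,1].$$
If the support of $s_r$ meets two clusters, then $|Z(s_r)|\le Z(\operatorname{Re}s_r)\to0$. Otherwise $Z(s_r)$ is a constant depending only on $s_r$.

Supports of size one thus contribute a constant. A support of size $t\ge2$ can lie in a cluster only if it lies in $U$, which forces $t\le k$. It then lies in a cluster with probability
$$\theta_N\,\frac MN\binom Nt\Big/\binom{M-m}t .$$
The factor $\binom Nt/N$ is a polynomial in $N$ of degree $t-1$ that vanishes at $N=1$.

It follows that the mean limiting value of $H_0-\hat H$ is $\beta+\theta_NQ(N)$, where $\beta$ is a constant and $Q$ is a real polynomial with $\deg Q<k$ and $Q(1)=0$. Therefore
$$|\beta+\theta_N(Q(N)-\log N)|\le\varepsilon\qquad(1\le N\le m).$$
Taking $N=1$ gives $|\beta|\le\varepsilon$. Hence
$$|\beta+Q(N)-\log N|\le\Big(\frac2{\theta_N}-1\Big)\varepsilon\le\frac\varepsilon{\theta_N^2}\le\frac\varepsilon{1-4\alpha}.$$

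*Setting (b).* Let $\nu$ be a nonnegative function on the nonempty subsets $B\subseteq\{1,\dots,M\}$ with $\sum_{B\ni j}\nu(B)=1/M$ for every $j$. Take disjoint intervals $I_B$ of lengths $\nu(B)$, and let $f_j$ be the indicator of $\bigcup_{B\ni j}I_B$. This is a mixture of the required type, with
$$H_0=0,\qquad Z(s)=\sum_{B\supseteq\operatorname{supp}s}\nu(B),\qquad D=\sum_B\nu(B)\,|B|\log|B| .$$

We may assume $E_k(m)>0$. By linear programming duality, there is a function $\zeta$ on $\{1,\dots,m\}$ that is orthogonal to all polynomials of degree at most $k$ and satisfies $\sum_N|\zeta(N)|=1$ and $\sum_N\zeta(N)\log N=E_k(m)$. Define
$$\psi_U(B)=\frac{\zeta(|B|)}{|B|\binom{M-m}{|B|}}\quad\text{if }B\subseteq U\text{ and }|B|\le m,$$
and $\psi_U(B)=0$ otherwise. Let $\nu=\mathbb E_U|\psi_U|$. This function is symmetric and $\sum_B\nu(B)|B|=1$, so it defines a mixture.

Run the estimator on $\nu$, and define goodness using the exponents it requests. Put $\psi=\mathbb E_U[\mathbf 1_{U\text{ good}}\,\psi_U]$. Let $U$ be good, and let $T$ be a requested support or a singleton. If $T\not\subseteq U$, then $\sum_{B\supseteq T}\psi_U(B)=0$ trivially. Otherwise $t=|T|\le k$, and
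$$\sum_{B\supseteq T}\psi_U(B)=\sum_N\frac{\zeta(N)}N\binom Nt\Big/\binom{M-m}t=0 .$$
Since $|\psi|\le\nu$, both $\nu+\psi$ and $\nu-\psi$ define valid mixtures. On both, the estimator receives the same answers as on $\nu$, and so makes the same requests and returns the same value. Their entropies differ by $2\Pr(U\text{ good})E_k(m)$. Hence $\varepsilon\ge(1-\alpha)E_k(m)$. $\square$

**Theorem 4.3** (Lower Bound on the Number of Terms).

*Proof.* For Eqn. (6), apply Lemma A.2.1 with $m=\lfloor M/8\rfloor$. It gives a polynomial $Q$ of degree at most $k\le C\log(2R)$ that is within $2\varepsilon$ of $\log N$ on $\{1,\dots,m\}$. Let $K=\lceil e^{12}\rceil$ and
$$P(N)=1-\frac{Q(KN)-Q(N)}{\log K}.$$
Then $P(0)=1$, and $|P(N)|\le\varepsilon/3$ for the integers $1\le N\le m/K$. For large $M$, (F2) gives Eqn. (6).

For Eqn. (7), we first show that for $m\ge3$ and $k\ge1$,
$$E_k(m)\ge\frac12\log\frac m{k^2\log m}-C. \tag{14}$$
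This is trivial unless $k^2\log m\le m/2$, so assume that inequality. A best approximation $Q$ is bounded by $\frac32\log m$ at the integers of $[1,m]$. Let $\Lambda=\max_{[1,m]}|Q'|$. By (F1),
$$\Lambda\le\frac{2k^2}{m-1}\Big(\frac32\log m+\frac\Lambda2\Big).$$
Since $k^2\le\frac34(m-1)$, it follows that $\Lambda\le18k^2(\log m)/m$. At $N=\lfloor m/(k^2\log m)\rfloor$ we get $|Q(N)-Q(1)|\le18$. Hence $2E_k(m)\ge\log N-18$, which proves Eqn. (14).

Now apply Lemma A.2.1 with $m=\lfloor M/\log M\rfloor$. For $R\ge M$ we have $k\le C\log M\log R$, and also $4\alpha E_k(m)\le2$. Substituting into Eqn. (14) gives Eqn. (7). $\square$

**Theorem 4.4** (Optimal Number of Terms).

*Proof.* The two-sided bound follows from case (a) of Theorem 4.1 and from Eqn. (6). These also give the claim for fixed $\varepsilon$. For $\exp(M^\gamma)$ terms, the lower bound is Eqn. (7). The upper bound is case (b) of Theorem 4.1 with $l=\lfloor cM^\gamma\rfloor$ and $c$ small enough. $\square$

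**Theorem 4.5** (Effective Number of Components).

*Proof.* Draw $J_1,\dots,J_K$ independently with probabilities $w_j$, and let $\bar p=\frac1K\sum_aq_{J_a}$. Write $\bar D$ and $\bar Z$ for the quantities attached to this $K$-component mixture. Since $\mathbb E\bar p=p$,
$$0\le H(p)-\mathbb EH(\bar p)=\mathbb E\,\mathrm{KL}(\bar p\,\|\,p)\le\mathbb E\int\frac{(\bar p-p)^2}p=\frac{\kappa-1}K .$$
By Eqn. (1), $\mathbb EH(\bar p)=\sum_jw_jH(q_j)+\log K-\mathbb E\bar D$. Theorem 3.5(a) in $K$ variables approximates $\mathbb E\bar D$ to within $e^{-n}$ by $\sum_rc_r\mathbb E\bar Z(s_r)$. By independence,
$$\mathbb E\bar Z(s)=\frac1K\int\prod_{a:s_a\ne0}\Big(\sum_jw_j\,q_j(x)^{s_a}\Big)dx .$$

Each product has $\ell\le C\sqrt{Kn}$ factors. Apply Lemma 3.4 with $V=M$, $B_a=1$ and $\delta=e^{-n}/\big(M(1+\sum_r|c_r|)\big)$. The pointwise error is at most $\delta\max_jq_j(x)$, which integrates to at most $\delta M$. The total additional error is thus at most $e^{-n}$.

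Every resulting term is an overlap integral of the original mixture, with a coefficient that depends on the mixture only through its weights. The number of terms is at most $RM(2^\ell/\delta)^C\le M^Ce^{C\Psi(K,n)}$. $\square$

**Theorem 4.6** (Hardness of GMM Entropy).

*Proof.* Take a 3-CNF formula with $m$ clauses and $d\le3m$ variables, where $m$ is large. Split the clauses into $k=\lceil m/\ell\rceil$ groups of at most $\ell=\lceil\sqrt{\log m}\rceil$ clauses. Let $V_a$ be the set of variables in group $a$, so that $\sum_a|V_a|\le3m$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

For each assignment $\tau\in\{\pm1\}^{V_a}$ that satisfies group $a$, set
$$g_{a\tau}(x)=\rho_a\exp\Big(-\frac{m^2}2\sum_{v\in V_a}(x_v-\tau_v)^2\Big).$$
Here $\rho_a\in[\frac14,1]$ is chosen so that $\int\varphi g_{a\tau}$, which does not depend on $\tau$, is a power of two. Let $S_a=\sum_\tau g_{a\tau}\le8^\ell$. For $I\subseteq\{1,\dots,k\}$ let $S_I=\sum_{a\in I}S_a$.

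We can write $\varphi\cdot(1+S_I)=W_Ip_I$, where $p_I$ is a diagonal GMM with rational parameters of polynomial length. Both $W_I$ and the number of components are at most $1+k8^\ell$. Split the component $\varphi$ into copies so that $p_I$ has exactly
$$M=\lceil m8^\ell\log^2m\rceil=m^{1+o(1)}$$
components. Define
$$\psi_I=\mathbb E_\varphi[(1+S_I)\log(1+S_I)]=W_I\big(\log W_I-H(p_I)-\mathbb E_{p_I}[\log\varphi]\big).$$
The last expectation has a closed form. The $k$th derivative of $z\log z$ is $(-1)^k(k-2)!\,z^{1-k}$, so
$$\Xi:=\sum_I(-1)^{|I|}\psi_I=(k-2)!\;\mathbb E_\varphi\int_{[0,1]^k}\frac{\prod_aS_a}{(1+\sum_at_aS_a)^{k-1}}\,dt .$$

Suppose that $\tau^*$ satisfies the formula. On the cube $\|x-\tau^*\|_\infty\le1/m$ we have $\prod_aS_a\ge4^{-k}e^{-3m/2}$. This cube has Gaussian measure at least $(c/m)^{3m}$, and the denominator is at most $M^k$. Hence $\Xi\ge e^{-Cm\log m}$.

Suppose instead that the formula is unsatisfiable. Expand $\prod_aS_a$ into at most $8^m$ products. In each product some variable is assigned both signs. Since $(x_v-1)^2+(x_v+1)^2\ge2$, each product is at most $e^{-m^2}$. Hence $\Xi\le k!\,8^me^{-m^2}$.

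Computing each $H(p_I)$ to within $e^{-M}$ determines $\Xi$ to within $O(2^kMe^{-M})$, which separates the two cases. An algorithm as in the theorem would therefore decide 3-SAT in time $2^k\exp(M^{1-\gamma})\,m^{O(1)}=2^{o(m)}$, contradicting ETH. $\square$
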